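\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{An Accelerated Coordinate Descent Algorithm for Majorization Constraints and Network Costs of Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two families of non-separable, non-smooth terms cost coordinate descent only logarithmic factors. The first consists of majorization constraints, which include all permutahedra. The second consists of convex flow costs on networks of bounded treewidth, which include nested budgets and one-dimensional optimal transport. Either may be combined with arbitrary separable convex terms.

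Suppose that the smooth convex part has coordinate-wise Lipschitz constants at most $\beta$ on $\bR^n$ and that the objective is $\mu$-strongly convex. Our algorithm reaches expected relative error $\varepsilon$ with $\tilde O(n\sqrt{1+\beta/\mu}\,\log(2/\varepsilon))$ partial derivatives on average. This matches the bound of accelerated coordinate descent for separable problems up to logarithms, and improves on accelerated full-gradient methods by a factor of up to nearly $\sqrt n$. All iterates are feasible. An iteration reads and changes $O(\log n)$ coordinates on average, and we assume that its convex subproblem in these coordinates is solved exactly.

On networks of treewidth $w$ the bound grows by $\sqrt w$. We show that this factor is inherent in the descent inequality on which the method rests. As an application, we obtain an accelerated dual method for linear models with smoothed rank-based losses.
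\end{abstract}

\section{Introduction}

\subsection{Motivation}

The subject of this paper is the convex problem
\begin{equation}\label{eq:pb}
\min_{x\in\bR^n}\ F(x):=f(x)+\sum_{i=1}^n g_i(x_i)+h(x).
\end{equation}
The function $f$ is differentiable and is accessed one partial derivative at a time. The functions $g_i$ and $h$ are known, and may be non-smooth or infinite. Let $\beta$ bound the coordinate-wise Lipschitz constants of $\nabla f$, and let $L$ be its global Lipschitz constant. In the worst case $L=n\beta$.

When $h=0$ and the problem is $\mu$-strongly convex, accelerated coordinate descent needs $O(n\sqrt{1+\beta/\mu})$ partial derivatives per digit of accuracy \cite{nesterov,approx,apcg}. An accelerated full-gradient method needs $O(n\sqrt{1+L/\mu})$. We ask for which coupling terms $h$ this gain of up to $\sqrt n$ survives.

Fercoq and Bianchi \cite{fb} proved that step sizes of order $1/\beta$ remain admissible without separability. Their primal-dual method converges at rate $O(1/\sqrt k)$ for Lipschitz or affine coupling, and linearly when the Lagrangian is strongly convex-concave. If the coupling term is handled through its proximal operator, however, one coordinate of their update generally depends on the whole gradient. Methods that combine smoothing with acceleration reach the rate $O(1/k)$ \cite{smart,chorobura}. Variance-reduced methods accept any $h$ and read $O(1)$ partial derivatives per iteration on average \cite{sega,asvrcd}. With uniform sampling, their accelerated bound for a general $h$ is again $O(n\sqrt{L/\mu})$.

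Another approach keeps the iterates feasible by moving several coordinates together. It was developed for linear equality constraints \cite{tsengyun,necoara,reddi}, and with non-smooth separable terms it relies on conformal decompositions into elementary vectors \cite{rockafellar}. Even for one equality, the bound of the random two-coordinate method of \cite{necoara} is quadratic in $n$. The reason is that a single pair may be the only one that gives progress. Coordinate methods for submodular minimization \cite{ene} do involve polytopes with exponentially many facets, but there each polytope is one block of a separable problem.

The couplings studied here bind all the coordinates through $\Theta(n)$ nested constraints or, for a permutahedron, up to $2^n-2$ inequalities. We handle them with one observation. A feasible displacement can be routed through a small number of \emph{hubs}, in such a way that any coordinate that gives mass to a hub can trade with any coordinate that takes mass from it. The algorithm therefore does not have to find a particular pair. It only has to find one coordinate of each kind, which a sample of suitable size does. Since that size is unknown, it is drawn at random.

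Routing through hubs is a classical idea for distance labels \cite{cohen} and for testing monotonicity \cite{ergun,tcspanner}. What is needed here is a version that respects capacities and convex costs and is exactly unbiased. We also need hubs for permutahedra, which do not come with a sparse network.

\subsection{Contribution}

\begin{itemize}
\item We give a feasible coordinate descent algorithm for majorization constraints, for convex network costs, and for sign-symmetric versions of both. For majorization and for bounded treewidth, it satisfies the descent inequality of the separable case up to logarithmic factors (Theorem~\ref{the:main}).
\item We accelerate it. For strongly convex problems, and with exact subproblem solves, the expected number of partial derivatives is $\tilde O(n\sqrt{1+w\beta/\mu}\,\log(2/\varepsilon))$. Here $w=O(\log n)$ for majorization, and $w$ is of the order of the treewidth for networks (Theorem~\ref{the:acc}). The only smoothness information used is the number $\beta$.
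\item We show that no other choice of non-adaptive sampling removes the factor $\sqrt w$ from the descent inequality (Example~\ref{ex:dense}).
\end{itemize}

The results fall short of covering all polymatroid constraints. They also do not cover total variation penalties on $x$.

\subsection{Organization of the paper}

Section~\ref{sec:algo} presents the algorithms and states the results. Section~\ref{sec:proof} proves the descent inequality, and Section~\ref{sec:rate} derives the accelerated rate from it. Section~\ref{sec:app} treats learning with rank-based losses.

\section{Coordinate Descent with Blocks of Random Size}\label{sec:algo}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\one_A$ for the indicator vector of a set $A$. The entries of $x$ in non-increasing order are $x_{[1]}\ge\dots\ge x_{[n]}$, and $|x|$ is the vector of absolute values. A vector $v$ \emph{conforms} to $d$ if every nonzero $v_i$ has the sign of $d_i$. Iterates carry superscripts, and $\tilde O$ hides logarithmic factors. Throughout,
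\[
D:=1+\lceil\log_2 n\rceil,\qquad G(x):=\sum_{i=1}^n g_i(x_i)+h(x).
\]

We consider three types of coupling terms. Each comes with a \emph{width} $w$.

\begin{description}
\item[(M) Majorization.] Given $\sigma_1\ge\dots\ge\sigma_n$, the function $h$ is the indicator of
\[
P=\Big\{x:\ \sum_{j\le k}x_{[j]}\le\sum_{j\le k}\sigma_j\ \text{ for }k=1,\dots,n\Big\},
\]
with or without equality imposed for $k=n$. With equality, $P$ is the convex hull of the permutations of $\sigma$. We set $w=4D+1$.

\item[(N) Network cost.] A finite directed graph has $n$ distinct vertices labeled $1,\dots,n$, called terminals, and possibly one further special vertex, called the ground. Each arc $e$ has a closed proper convex cost $c_e:\bR\to(-\infty,+\infty]$. The value $h(x)$ is the infimum of $\sum_e c_e(\varphi_e)$ over the flows $\varphi$ whose net inflow is $x_i$ at terminal $i$, arbitrary at the ground, and zero elsewhere. We assume that the infimum is attained when it is finite. The width is any $w\ge2$ such that the underlying undirected graph, with the ground deleted, has a given tree decomposition with bags of at most $w$ vertices.

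\item[(S) Sign-symmetric version.] Here $h(x)=h_0(|x|)$, where $h_0$ is of type (M) or (N) and is non-decreasing in each coordinate on $\bR^n_+$. The width is that of $h_0$.
\end{description}

\subsection{Main algorithm}

The algorithm samples from a family $\cC(x)$ of sets of coordinates, called \emph{clusters}.

For type (M), sort the indices by the value of $x_i$. The whole list is a cluster. Each cluster with at least two elements is split into two consecutive halves, whose sizes differ by at most one, and these are clusters too.

For type (N), we use the following fact \cite{rs}. If a graph has a tree decomposition with bags of size at most $w$, and $T$ is a set of vertices, then one can delete at most $w$ vertices so that every remaining component contains at most $|T|/2$ vertices of $T$. The first \emph{region} is the graph without its ground. In each region with at least two terminals, fix such a \emph{separator} for its terminals, and declare the remaining components to be regions. The clusters are the terminal sets of the regions with at least two terminals, together with the $n$ singletons. They do not depend on $x$.

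For type (S), take the clusters of $h_0$ at $|x|$. In all cases, every singleton is a cluster and every index belongs to at most $D$ clusters.

\begin{algorithm}[ht]
\caption{Coordinate descent with blocks of random size}\label{algo:main}
\noindent{\bf Initialization}: Choose $x\in\dom F$.

\noindent{\bf Iteration}:
\begin{enumerate}
\item Among the pairs $(C,l)$ with $C\in\cC(x)$ and $l\in\{0,\dots,\lfloor\log_2|C|\rfloor\}$, draw one with probability proportional to $2^l$.
\item Form $S$ by keeping each element of $C$ independently with probability $2^{-l}$.
\item Evaluate $\partial_if(x)$ for $i\in S$. Replace $x$ by $x^+=x+z$, where $z$ minimizes
\begin{equation}\label{eq:model}
\sum_{i\in S}\partial_if(x)\,z_i+\frac\beta2\|z\|_1^2+G(x+z)
\end{equation}
among the vectors supported in $S$.
\end{enumerate}
\end{algorithm}

The $\ell_1$ norm in \eqref{eq:model} allows a long step on a few coordinates even when $S$ is large.

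\begin{assum}\label{hyp:main}\leavevmode
\begin{enumerate}[a)]
\item The function $f:\bR^n\to\bR$ is convex and differentiable. For some $\beta>0$ and all $x$, $t$, $i$,
\[
f(x+te_i)\le f(x)+t\,\partial_if(x)+\frac\beta2t^2 .
\]
\item The functions $g_1,\dots,g_n$ and $h$ are closed, proper and convex, and $\dom F\ne\emptyset$.
\item The function $h$ is of type (M), (N) or (S), with width $w$.
\end{enumerate}
\end{assum}

Under this assumption \eqref{eq:model} is closed and coercive, so it has a minimizer. Set
\[
N:=32\,nD,\qquad K:=5(w+1).
\]

\begin{theorem}\label{the:main}
Under Assumption~\ref{hyp:main}, an iteration of Algorithm~\ref{algo:main} from $x\in\dom F$ satisfies $\bE|S|\le D$ and $F(x^+)\le F(x)$. Moreover, for every $y\in\dom F$,
\begin{equation}\label{eq:descent}
\bE F(x^+)\le F(x)+\frac1N\Big(F(y)-F(x)+\frac{K\beta}2\|y-x\|^2\Big).
\end{equation}
\end{theorem}

For $h=0$, the same inequality with $N=n$ and $K=1$ underlies the classical analysis of randomized coordinate descent \cite{rt}. Our constants do not depend on $\sigma$, on the arc costs and capacities, or on the size of any Lagrange multiplier.

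\subsection{Implementation using problem structure}

Our theorems count partial derivatives, and hence also changes of coordinates. They do not count the arithmetic spent on \eqref{eq:model}. In the two cases below, this subproblem reduces to one of the same kind whose size depends only on $|S|$.

For type (M), define $\Phi_\tau(x):=\sum_i(x_i-\tau)_+$. The inequalities defining $P$ are equivalent to
\begin{equation}\label{eq:hlp}
\Phi_\tau(x)\le\Phi_\tau(\sigma)\qquad\text{for all }\tau\in\bR;
\end{equation}
see \cite[Section 4.B]{marshall}. When the coordinates outside $S$ are frozen, \eqref{eq:hlp} says that the sum of the $k$ largest coordinates in $S$ is at most
\[
\inf_\tau\Big\{k\tau+\Phi_\tau(\sigma)-\sum_{i\notin S}(x_i-\tau)_+\Big\}.
\]
This bound is concave in $k$, so the subproblem has a majorization constraint in dimension $|S|$.

For a tree whose arcs carry only capacity constraints, the flow changes only on the subtree spanned by $S$ and the ground. This subtree consists of $O(|S|)$ paths, each of which can be replaced by its two bottleneck capacities.

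\subsection{Accelerated algorithm}

Adding a proximal term to $F$ changes only the functions $g_i$. Algorithm~\ref{algo:main} can therefore serve as the inner solver of an accelerated proximal point method, as in \cite{guler,catalyst}.

\begin{algorithm}[ht]
\caption{Accelerated version}\label{algo:acc}
\noindent{\bf Initialization}: Choose $x^{-1}=x^0\in\dom F$ and set
\[
\Lambda=K\beta,\qquad\theta=\frac12\sqrt{\frac{\mu}{\mu+\Lambda}},\qquad T=\big\lceil2N\ln(24/\theta^2)\big\rceil .
\]
\noindent{\bf Iteration $k$}: Let $y^k=x^k+(1-\theta)^2(x^k-x^{k-1})$. Obtain $x^{k+1}$ by $T$ iterations of Algorithm~\ref{algo:main}, started at $x^k$ and applied to
\[
F_k(x)=f(x)+\sum_{i=1}^n\Big(g_i(x_i)+\frac\Lambda2(x_i-y_i^k)^2\Big)+h(x).
\]
\end{algorithm}

\begin{theorem}\label{the:acc}
Under Assumption~\ref{hyp:main}, suppose that $F$ is $\mu$-strongly convex with $\mu>0$, and let $F^*$ be its minimum. Then Algorithm~\ref{algo:acc} satisfies
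\[
\bE F(x^k)-F^*\le\frac54\Big(1-\frac\theta4\Big)^k\big(F(x^0)-F^*\big).
\]
For $0<\varepsilon<1$, it reaches expected error $\varepsilon(F(x^0)-F^*)$ with an expected number of partial derivatives
\[
O\Big(nD^2\,\sqrt{1+w\beta/\mu}\ \log\big(2+w\beta/\mu\big)\,\log(2/\varepsilon)\Big),
\]
where the implied constant is absolute. All of them are evaluated in $\dom F$.
\end{theorem}

\subsection{Special cases}

\subsubsection{Laminar functions}

Let $h(x)=\sum_{A\in\mathcal L}c_A(\sum_{i\in A}x_i)$, where any two sets of $\mathcal L$ are nested or disjoint. The inclusion forest, with its roots joined to the ground, is a network with $w=2$. This covers hierarchical budgets and bounds on all cumulative sums. After a change of signs, it also covers the dual support vector machine with bias considered in \cite{fb}. Type (S) gives the corresponding non-decreasing functions of $\sum_{i\in A}|x_i|$.

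\subsubsection{Optimal transport}

Let $x$ be a probability vector on points $p_1<\dots<p_n$ of the line, with cumulative sums $X_k$. Its squared Wasserstein distance to a fixed distribution with square-integrable quantile function $Q$ equals, up to a constant,
\[
\sum_{k<n}(p_{k+1}-p_k)\int_0^{X_k}\big(2Q(u)-p_k-p_{k+1}\big)\,du .
\]
Each term is convex in $X_k$, so this is a laminar function.

A planar network with $O(n)$ vertices has $w=O(\sqrt n)$. For transport along a two-dimensional grid and $\beta\ge\mu$, Theorem~\ref{the:acc} thus gives $\tilde O(n^{5/4}\sqrt{\beta/\mu})$ partial derivatives per digit. The worst-case bound for full gradients is $O(n^{3/2}\sqrt{\beta/\mu})$.

\subsection{Failure of the separable bound on dense networks}

Up to logarithms, the cost of Algorithm~\ref{algo:acc} is governed by $N\sqrt K\,\bE|S|=O(n\sqrt w\,D^2)$. The following birthday argument, similar to those used in monotonicity testing \cite{fischer}, shows that a different sampling cannot remove $\sqrt w$. It concerns inequality \eqref{eq:descent} and is not a lower bound for all algorithms.

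\begin{example}\label{ex:dense}
Take $n/(3m)$ disjoint copies of the following network, in which every vertex is a terminal. There are sources $i\le m$ and sinks $j\le2m$. Every arc $(i,j)$ accepts a non-negative flow at unit cost $(j-i)^2$. The width is $w=m+1$.

Let $x=0$ and $\beta=1$. Draw $S$ from any distribution that does not depend on $f$ and the $g_i$, and take the step \eqref{eq:model}. If \eqref{eq:descent} holds with some $N,K>0$ for all admissible $f$ and $g_i$, then
\[
N\sqrt K\ \bE|S|\ \ge\ n\sqrt m/12 .
\]

To see this, take $g_i(u)=Ku^2/2$. For $t\in\{1,\dots,m\}$, choose a linear $f$ such that a unit of flow on $(i,j)$ has total cost $(j-i-t)^2-1$ once $f$ is included. This is possible because the difference with $(j-i)^2$ is a function of $i$ plus a function of $j$. The $n/3$ arcs with $j=i+t$ are disjoint and have cost $-1$. All other costs are non-negative. Sending $1/(4K)$ along each of these arcs gives a point $y$ for which \eqref{eq:descent} guarantees an expected decrease of at least $n/(24KN)$.

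Suppose that $r$ of these arcs have both ends in $S$, and that the step sends a total flow $M$ along them. The decrease of $F$ is at most $M$. If $r\ge1$, the value of \eqref{eq:model} is non-positive and at least $-M+2M^2+KM^2/r$. Hence $M\le\min(1,r/K)\le\sqrt{r/K}$, which also holds when $r=0$. The average of $r$ over $t$ is at most $|S|^2/(4m)$. Therefore $n/(24KN)\le\bE|S|/(2\sqrt{mK})$, as claimed.
\end{example}

\section{Proof of Theorem~\ref{the:main}}\label{sec:proof}

We construct a random feasible step, supported in $S$, whose mean is exactly proportional to $y-x$. Exactness is needed because the partial derivatives may be far larger than the progress to be made. The step serves only as a competitor in \eqref{eq:model}, so the algorithm never computes it.

\subsection{Preliminary lemma}

\begin{lemma}\label{lem:round}
Let $v$ be supported in a set $C$, with $\sum_iv_i=0$. Then $v=\sum_lv^l$, where $l$ ranges over $0,\dots,\lfloor\log_2|C|\rfloor$, each $v^l$ conforms to $v$, and
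\begin{equation}\label{eq:scales}
\sum_l2^{-l}\|v^l\|_1^2\le16\|v\|^2 .
\end{equation}
Moreover, let $S$ contain each element of $C$ independently with probability $2^{-l}$. There is a vector $z^l=z^l(S)$, supported in $S$ and with zero sum, such that each $z^l_i$ lies between $0$ and $v_i$, and
\begin{equation}\label{eq:round}
\bE z^l=\frac{2^{-l}}8\,v^l,\qquad\|z^l\|_1\le\frac{2^{-l}}2\|v^l\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Assume $v\ne0$. Let $A_k$ index the $k$ largest positive entries of $v$, and $B_k$ its $k$ most negative entries. Slicing the positive and negative parts into horizontal layers gives
\[
v^+=\sum_k\alpha_k\frac{\one_{A_k}}k,\qquad v^-=\sum_k\alpha'_k\frac{\one_{B_k}}k,
\]
with $\alpha_k,\alpha_k'\ge0$ and $\sum_k\alpha_k=\sum_k\alpha'_k=:m$. With $m_{kk'}=\alpha_k\alpha'_{k'}/m$, we obtain
\[
v=\sum_{k,k'}m_{kk'}\Big(\frac{\one_{A_k}}k-\frac{\one_{B_{k'}}}{k'}\Big).
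\]
Let $I_l=[2^l,2^{l+1})$, and let $v^l$ collect the terms with $\min(k,k')\in I_l$.

Put $a_l=\sum_{k\in I_l}\alpha_k$ and $a_l'=\sum_{k\in I_l}\alpha'_k$, so that $\|v^l\|_1\le2(a_l+a_l')$. The vector $t^l=\sum_{k\in I_l}\alpha_k\one_{A_k}/k$ has $\ell_1$ norm $a_l$ and fewer than $2^{l+1}$ nonzero entries. Hence $2^{-l}a_l^2\le2\|t^l\|^2$. The $t^l$ are non-negative and add up to $v^+$, so $\sum_l2^{-l}a_l^2\le2\|v^+\|^2$. The same bound holds for $a'_l$ and $v^-$, and \eqref{eq:scales} follows.

Now fix $l$, let $p=2^{-l}$, and consider a term $(k,k')$ of $v^l$. Define the event
\[
E_{kk'}=\big\{|A_k\cap S|\ge pk/2\ \text{ and }\ |B_{k'}\cap S|\ge pk'/2\big\}.
\]
A binomial variable with parameters $(k,p)$ is at least $\lfloor pk\rfloor$ with probability at least $1/2$ \cite{kaas}. Since $pk,pk'\ge1$ and the sets $A_k$, $B_{k'}$ are disjoint, $\bP(E_{kk'})\ge1/4$. Set
\[
z^l=\sum m_{kk'}\,\frac{p}{8\,\bP(E_{kk'})}\Big(\frac{\one_{A_k\cap S}}{|A_k\cap S|}-\frac{\one_{B_{k'}\cap S}}{|B_{k'}\cap S|}\Big),
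\]
where the sum is over the terms of $v^l$ for which $E_{kk'}$ occurs. This vector has zero sum. The factor $p/(8\bP(E_{kk'}))$ is at most $p/2$. This gives the bound on $\|z^l\|_1$, and shows that each term of $z^l$ is entrywise no larger in absolute value than the corresponding term of $v^l$. Finally, by symmetry, the conditional mean of $\one_{A_k\cap S}/|A_k\cap S|$ given $E_{kk'}$ is $\one_{A_k}/k$, and likewise for $B_{k'}$. This gives the value of $\bE z^l$.
\end{proof}

\subsection{Study of one iteration}

Fix $x,y\in\dom G$ with $d:=y-x\neq0$.

\begin{definition}
Fix a sign vector $\chi\in\{-1,1\}^n$. A \emph{hub} $H$ consists of a cluster $C\in\cC(x)$, a vector $v^H$ that is supported in $C$ and conforms to $d$, and a price vector $\pi^H\in\bR^n$. A \emph{portion} of $H$ is a vector $z^H$ with $z^H_i=\lambda^H_iv^H_i$ and $\lambda^H_i\in[0,1]$. When $|C|\ge2$, hubs and portions must also be \emph{balanced}: $\ps{\chi,v^H}=\ps{\chi,z^H}=0$.

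A \emph{hub decomposition} for $G$ is an at most countable family of hubs, with a common $\chi$ and bounded prices, that satisfies the following conditions.
\begin{enumerate}[({H}1)]
\item We have $\sum_Hv^H=\frac12d$ and $\sum_H\ps{\pi^H,v^H}\le\frac12(G(y)-G(x))$.
\item For every choice of portions, $G(x+\sum_Hz^H)\le G(x)+\sum_H\ps{\pi^H,z^H}$.
\item Some hubs are declared \emph{light}. They satisfy $\sum_{H\text{ light}}\|v^H\|_1\le\|d\|$, and each cluster has at most $w$ other hubs.
\end{enumerate}
\end{definition}

We shall take $\chi=(1,\dots,1)$ except for type (S).

\begin{lemma}\label{lem:step}
Under Assumption~\ref{hyp:main}, $\bE|S|\le D$ and $F(x^+)\le F(x)$. If a hub decomposition for $G$ exists, then \eqref{eq:descent} holds.
\end{lemma}

\begin{proof}
The pair $(C,l)$ has probability $2^l/Z$, where
\[
\sum_C|C|\le Z:=\sum_C\big(2^{\lfloor\log_2|C|\rfloor+1}-1\big)\le2nD .
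\]
Thus $\bE|S|=Z^{-1}\sum_{C,l}|C|\le D$.

A nonzero $z$ is a convex combination of the vectors $\operatorname{sign}(z_i)\|z\|_1e_i$, with weights $|z_i|/\|z\|_1$. Convexity and Assumption~\ref{hyp:main}(a) therefore give
\[
f(x+z)\le f(x)+\ps{\nabla f(x),z}+\frac\beta2\|z\|_1^2 .
\]
Since the algorithm minimizes \eqref{eq:model}, every $z$ supported in $S$ satisfies
\begin{equation}\label{eq:compete}
F(x^+)-F(x)\le\ps{\nabla f(x),z}+\frac\beta2\|z\|_1^2+G(x+z)-G(x).
\end{equation}
The choice $z=0$ gives $F(x^+)\le F(x)$.

Apply Lemma~\ref{lem:round} to each balanced hub, after changing signs according to $\chi$. This yields vectors $v^{H,l}$ and portions $z^{H,l}(S)$. For a hub of a singleton cluster, set $v^{H,0}=v^H$ and $z^{H,0}=v^H/8$. Then \eqref{eq:scales} and \eqref{eq:round} hold for it too. When $(C,l,S)$ is drawn, we use in \eqref{eq:compete} the vector
\[
z=\sum_{H\text{ in }C}z^{H,l}(S).
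\]
The probability $2^l/Z$ cancels the factor $2^{-l}$ in \eqref{eq:round}. Hence the portion taken from $H$ has mean $v^H/(8Z)$. By (H1) and (H2),
\begin{equation}\label{eq:first}
\bE z=\frac d{16Z},\qquad\bE G(x+z)-G(x)\le\frac{G(y)-G(x)}{16Z}.
\end{equation}

Let $m_{C,l}=\sum_{H\text{ in }C}\|v^{H,l}\|_1$. All our vectors conform to $d$. Given $(C,l)$, it follows from \eqref{eq:round} that $\|z\|_1$ has mean $2^{-l}m_{C,l}/8$ and is at most $2^{-l}m_{C,l}/2$. Therefore
\[
\bE\|z\|_1^2\le\frac1{16Z}\sum_{C,l}2^{-l}m_{C,l}^2 .
\]
Apply the Cauchy--Schwarz inequality to $m_{C,l}$, treating the light hubs of $C$ as a single term. By \eqref{eq:scales} and (H3),
\[
\sum_{C,l}2^{-l}m_{C,l}^2\le(w+1)\Big(16\sum_H\|v^H\|^2+\|d\|^2\Big)\le5(w+1)\|d\|^2 .
\]
The last step uses $\sum_H\|v^H\|^2\le\|d/2\|^2$, which follows from conformity.

Insert this bound and \eqref{eq:first} into \eqref{eq:compete}, and use $\ps{\nabla f(x),d}\le f(y)-f(x)$. This gives \eqref{eq:descent} with $16Z$ in place of $N$. If the bracket in \eqref{eq:descent} is negative, we conclude by $16Z\le N$. Otherwise, we conclude by $F(x^+)\le F(x)$.
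\end{proof}

The separable terms need no further work. Given a hub decomposition for $h$, add to every price the vector with entries $(g_i(y_i)-g_i(x_i))/d_i$, taken to be zero when $d_i=0$. Each coordinate of a sum of portions lies between $0$ and $d_i$, so convexity of $g_i$ shows that the result is a hub decomposition for $G$. It remains to construct one for $h$.

\subsection{Network costs}

\begin{lemma}\label{lem:net}
If $h$ is of type (N), a hub decomposition exists for all distinct $x,y\in\dom h$.
\end{lemma}

\begin{proof}
Let $\varphi$ and $\varphi'$ be optimal flows for $x$ and $y$, and let $\psi=\varphi'-\varphi$. Give each arc with $\psi_e\ne0$ the length
\[
\gamma_e=\frac{c_e(\varphi'_e)-c_e(\varphi_e)}{|\psi_e|},
\]
which may be negative. If each $\zeta_e$ lies between $0$ and $\psi_e$, convexity gives
\begin{equation}\label{eq:arc}
\sum_ec_e(\varphi_e+\zeta_e)\le h(x)+\sum_e\gamma_e|\zeta_e| .
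\end{equation}

Decompose $\psi$ into finitely many weighted simple paths and cycles that conform to $\psi$. Each path goes from a vertex with negative net inflow under $\psi$ to one with positive net inflow. Every cycle has non-negative length, by \eqref{eq:arc} and the optimality of $\varphi$. Discard the cycles. The total weighted length of the paths is then at most $h(y)-h(x)$. Cut in two every path that passes through the ground, and halve all weights.

The paths between terminal $i$ and the ground form one hub of the cluster $\{i\}$. Each of them is called a \emph{leg} of $i$.

Any other path joins two distinct terminals inside the first region. If it avoids the separator of a region that contains it, it lies in a smaller region, which still has two terminals. Hence some region contains the path and has a separator vertex on it. Assign the path to one such region and vertex. Split it at that vertex into two legs, one for each of its ends; a leg may be empty. The paths assigned to the same region and vertex form a hub. Each cluster thus has at most $w$ hubs, and (H3) holds with no light hubs.

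Let $v^H_i$ be the total weight of the legs of $i$ in $H$, with the sign of $d_i$. Choose $\pi^H_i$ so that $\pi^H_iv^H_i$ is their total weighted length. Then (H1) holds.

Given portions, multiply the weights of the legs of $i$ in $H$ by $\lambda_i^H$, and let $\zeta$ be the sum of all the resulting flows. Each $\zeta_e$ lies between $0$ and $\psi_e$. By balance, the legs of a hub bring to its separator vertex as much flow as they take away. Thus $\varphi+\zeta$ is an admissible flow for $x+\sum_Hz^H$, and \eqref{eq:arc} gives (H2).
\end{proof}

\subsection{Majorization constraints}

Here the role of the network is played by the real line, on which the values of the coordinates move. We use only the first half of each displacement. The margin gained in this way lets us place all the hubs of a cluster at dyadic distances from its median.

\begin{lemma}\label{lem:maj}
If $h$ is of type (M), a hub decomposition with zero prices exists for all distinct $x,y\in P$.
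\end{lemma}

\begin{proof}
\emph{Transfers.} Let the \emph{source measure} be Lebesgue measure on the pairs $(i,a)$ with $d_i<0$ and $y_i\le a\le x_i$. Let the \emph{sink measure} be Lebesgue measure on the pairs $(j,b)$ with $d_j>0$ and $x_j\le b\le y_j$. If their total masses differ, complete the smaller one by an atom with index $0$ and position $-\infty$. This never happens when $P$ includes the equality.

Couple the two measures monotonically in the positions $a$ and $b$. The result is a measure $\xi$ on \emph{transfers} $(i,a,j,b)$. For each real $\tau$, the sets $\{a>\tau\}$ and $\{b>\tau\}$ are nested up to a null set, and
\[
\Phi_\tau(y)-\Phi_\tau(x)=\xi\{b>\tau\}-\xi\{a>\tau\}.
\]
Consequently,
\begin{equation}\label{eq:cross}
\xi\{a\le\tau<b\}=\big(\Phi_\tau(y)-\Phi_\tau(x)\big)_+ .
\end{equation}
Define the halfway positions $a'=(a+x_i)/2\ge a$ and $b'=(b+x_j)/2\le b$. For the index $0$ they remain $-\infty$.

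\emph{Hubs.} A transfer that involves the index $0$ is assigned to the singleton cluster of its other index, with \emph{height} $\rho=-\infty$. Any other transfer is assigned to the smallest cluster $C$ that contains $i$ and $j$. We choose its height $\rho$ so that
\begin{equation}\label{eq:height}
\min(a,b')\le\rho\le\max(a',b).
\end{equation}
Fix a number $c=c(C)$ that weakly separates the values of $x$ on the two halves of $C$. It lies between $x_i$ and $x_j$. There are three cases.
\begin{itemize}
\item If $c$ satisfies \eqref{eq:height}, take $\rho=c$.
\item Suppose $c<\min(a,b')$. Then $x_i\ge a>c$, so $x_j\le c$. It follows that $0<b-c\le\|d\|_\infty$ and $b'-c\le(b-c)/2$. Take $\rho=c+2^k$ with $k=\lfloor\log_2(b-c)\rfloor$. Then $b'\le\rho\le b$.
\item Suppose $c>\max(a',b)$. Symmetrically, $x_i\ge c$, $0<c-a\le\|d\|_\infty$ and $c-a'\le(c-a)/2$. Take $\rho=c-2^k$ with $k=\lfloor\log_2(c-a)\rfloor$. Then $a\le\rho\le a'$.
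\end{itemize}
The transfers of height $-\infty$ also satisfy \eqref{eq:height}. A hub $H$ consists of all transfers with a given cluster and height. With the convention $e_0=0$, set
\[
v^H=\frac12\int_H(e_j-e_i)\,d\xi .
\]
The hubs of non-singleton clusters are balanced, and (H1) holds.

\emph{Condition (H3).} Let $\delta=\|d\|_\infty/(2nD)$, and declare light the hubs of height $c\pm2^k$ with $2^k<\delta$. Their transfers have $b\in(c,c+2\delta)$ or $a\in(c-2\delta,c)$. Each index of each cluster accounts for a mass of at most $2\delta$ of such transfers. Hence $\sum_{H\text{ light}}\|v^H\|_1\le2\delta nD\le\|d\|$. The remaining exponents satisfy $\delta\le2^k\le\|d\|_\infty$, and there are at most $\log_2(2nD)+1\le2D$ of them. Each cluster therefore has at most $4D+1=w$ hubs that are not light.

\emph{Condition (H2).} Take portions with coefficients $\lambda_i^H$, put $\lambda_0^H=0$, and let $z$ be their sum. Fix $\tau\in\bR$.

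Consider an index $j$ with $d_j>0$. Weight the transfers into $j$ by $\lambda_j^H/2$, and push them forward to the position $b'$. The resulting measure has total mass $z_j$, is supported in $[x_j,\infty)$, and has density at most one. Its mass above $\tau$ is therefore at least $(x_j+z_j-\tau)_+-(x_j-\tau)_+$.

Similarly, if $d_i<0$, the transfers out of $i$ give a measure on the positions $a'$. It has total mass $|z_i|$, is supported in $(-\infty,x_i]$, and has density at most one. Its mass above $\tau$ is at most $(x_i-\tau)_+-(x_i+z_i-\tau)_+$. Summing over all indices,
\begin{equation}\label{eq:usage}
\Phi_\tau(x+z)-\Phi_\tau(x)\le\frac12\sum_H\int_H\big(\lambda^H_j\one_{\{b'>\tau\}}-\lambda^H_i\one_{\{a'>\tau\}}\big)\,d\xi .
\end{equation}

We claim that the integral over $H$ is at most $\xi(H\cap\{a\le\tau<b\})$.
\begin{itemize}
\item Suppose $\rho\le\tau$. If $b'>\tau$, then \eqref{eq:height} forces $a\le\rho\le\tau$, while $b\ge b'>\tau$. Dropping the negative term proves the claim.
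\item Suppose $\rho>\tau$. The portion is balanced, so $\int_H\lambda^H_j\,d\xi=\int_H\lambda^H_i\,d\xi$. We may thus replace the integrand by $\lambda^H_i\one_{\{a'\le\tau\}}-\lambda^H_j\one_{\{b'\le\tau\}}$. If $a'\le\tau$, then \eqref{eq:height} forces $b\ge\rho>\tau$, while $a\le a'\le\tau$. The claim follows again.
\end{itemize}
By \eqref{eq:cross} and \eqref{eq:usage}, $\Phi_\tau(x+z)\le\max(\Phi_\tau(x),\Phi_\tau(y))$ for every $\tau$. Hence $x+z$ satisfies \eqref{eq:hlp}. If $P$ includes the equality, all portions are balanced, so $\sum_iz_i=0$. In both cases $x+z\in P$.
\end{proof}

\subsection{Sign-symmetric functions}

\begin{lemma}\label{lem:sign}
If $h$ is of type (S), a hub decomposition exists for all distinct $x,y\in\dom h$.
\end{lemma}

\begin{proof}
Let $\tilde d=|y|-|x|$. Take the hub decomposition $(\tilde v^H,\tilde\pi^H)$ for $h_0$ at $|x|,|y|$ constructed above, or the empty family if $\tilde d=0$. Choose $\chi$ so that the vector $(\chi_i\tilde d_i)_i$ conforms to $d$. Set $v_i^H=\chi_i\tilde v_i^H$ and $\pi_i^H=\chi_i\tilde\pi_i^H$.

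If $x_iy_i\ge0$, then $\chi_i\tilde d_i=d_i$. If $x_iy_i<0$, add to the cluster $\{i\}$ a hub with zero price, whose entry has the sign of $d_i$ and absolute value
\[
\tfrac12\big(|d_i|-|\tilde d_i|\big)=\min(|x_i|,|y_i|).
\]
Then (H1) holds. So does (H3), because $\|\tilde d\|\le\|d\|$ and a singleton has at most $2\le w$ hubs.

Let $z$ be a sum of portions, and let $\tilde z$ be the corresponding sum for $h_0$, which omits the added hubs. We claim that $|x+z|\le|x|+\tilde z$. If $x_iy_i\ge0$, the $i$th entries are equal. Otherwise, $z_i$ has the sign opposite to $x_i$, and $|z_i|=|\tilde z_i|+r$ with $0\le r\le\min(|x_i|,|y_i|)$. If $\tilde d_i\ge0$, then $|x_i+z_i|\le|x_i|-r+\tilde z_i$. If $\tilde d_i<0$, then $|z_i|\le|d_i|/2\le|x_i|$, so $|x_i+z_i|=|x_i|+\tilde z_i-r$. This proves the claim. Since $h_0$ is non-decreasing, $h(x+z)\le h_0(|x|+\tilde z)$, and (H2) follows.
\end{proof}

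For $y=x$, inequality \eqref{eq:descent} reduces to $\bE F(x^+)\le F(x)$. Lemmas~\ref{lem:step} to~\ref{lem:sign} therefore prove Theorem~\ref{the:main}.

\section{Convergence Rate}\label{sec:rate}

The argument is the usual one for inexact accelerated proximal point methods \cite{guler,catalyst}. We give it in full because our inner errors are relative and hold in expectation.

\begin{proof}[Proof of Theorem~\ref{the:acc}]
\emph{Inner loop.} Let $p$ minimize $F_k$, with value $F_k^*$. The function $F_k$ is $\Lambda$-strongly convex and satisfies Assumption~\ref{hyp:main}. For $y=(x+p)/2$,
\[
F_k(y)+\frac\Lambda2\|y-x\|^2\le\frac{F_k(x)+F_k^*}2 .
\]
By Theorem~\ref{the:main}, each inner iteration multiplies the expected error by at most $1-1/(2N)$. Let $\bE_k$ denote expectation given the history up to $x^k$. The error $\eta=F_k(x^{k+1})-F_k^*$ then satisfies
\begin{equation}\label{eq:inner}
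\bE_k\eta\le\frac{\theta^2}{24}\big(F_k(x^k)-F_k^*\big).
\end{equation}

\emph{Exact outer step.} Let $x^*$ minimize $F$, and define
\[
z^k=x^{k-1}+\frac{x^k-x^{k-1}}\theta,\qquad V_k=F(x^k)-F^*+\frac{\Lambda\theta^2}2\|z^k-x^*\|^2 .
\]
We shall use $\theta\le1/2$, $\Lambda\theta^2\le\mu/4$ and $\frac\mu2\|x^k-x^*\|^2\le F(x^k)-F^*$. The definition of $y^k$ reads
\[
y^k=x^k+\theta(1-\theta)(z^k-x^k)=(1-\theta)x^k+\theta\big((1-\theta)z^k+\theta x^k\big).
\]
Let $u=(1-\theta)x^k+\theta x^*$, and define $\bar z$ by $p=(1-\theta)x^k+\theta\bar z$. Strong convexity of $F_k$, and then of $F$, gives
\begin{align*}
F_k^*+\frac{\Lambda\theta^2}2\|\bar z-x^*\|^2\le F_k(u)
&\le(1-\theta)F(x^k)+\theta F^*-\frac\mu2\theta(1-\theta)\|x^k-x^*\|^2\\
&\quad+\frac{\Lambda\theta^2}2\Big((1-\theta)\|z^k-x^*\|^2+\theta\|x^k-x^*\|^2\Big).
\end{align*}
The total coefficient of $\|x^k-x^*\|^2$ is non-positive. Hence
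\begin{equation}\label{eq:exact}
\bar V:=F_k^*-F^*+\frac{\Lambda\theta^2}2\|\bar z-x^*\|^2\le(1-\theta)V_k .
\end{equation}

\emph{Effect of the error.} We have $F(x^{k+1})\le F_k^*+\eta$ and
\[
\frac{\Lambda\theta^2}2\|z^{k+1}-\bar z\|^2=\frac\Lambda2\|x^{k+1}-p\|^2\le\eta .
\]
Young's inequality, the bound $F_k^*\ge F^*$ and \eqref{eq:exact} yield
\[
V_{k+1}\le\Big(1+\frac\theta2\Big)\bar V+\Big(2+\frac2\theta\Big)\eta\le\Big(1-\frac\theta2\Big)V_k+\frac3\theta\,\eta .
\]
Moreover,
\[
F_k(x^k)-F_k^*\le F(x^k)-F^*+\Lambda\theta^2\big(\|z^k-x^*\|^2+\|x^k-x^*\|^2\big)\le2V_k .
\]
With \eqref{eq:inner}, this gives $\bE_kV_{k+1}\le(1-\theta/4)V_k$. Since $z^0=x^0$, we have $V_0\le\frac54(F(x^0)-F^*)$, and the rate follows.

It suffices to perform $\lceil(4/\theta)\ln(2/\varepsilon)\rceil$ outer iterations. Each uses at most $TD$ partial derivatives on average, which gives the stated count.
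\end{proof}

\begin{corollary}\label{cor:convex}
Under Assumption~\ref{hyp:main}, suppose that $F$ has a minimizer $x^*$. Let $R>0$ and $\Delta$ be known bounds with $\|x^0-x^*\|\le R$ and $F(x^0)-F^*\le\Delta$. For $0<\varepsilon<\Delta$, a feasible point with expected error at most $\varepsilon$ can be found with an expected number of partial derivatives
\[
O\Big(nD^2\,\sqrt{1+w\beta R^2/\varepsilon}\ \log\big(2+w\beta R^2/\varepsilon\big)\,\log(4\Delta/\varepsilon)\Big).
\]
\end{corollary}

\begin{proof}
Add the separable term $\frac{\varepsilon}{2R^2}\|x-x^0\|^2$ to $F$. The minimum increases by at most $\varepsilon/2$, and the initial error is still at most $\Delta$. Apply Theorem~\ref{the:acc} with $\mu=\varepsilon/R^2$ and relative accuracy $\varepsilon/(2\Delta)$.
\end{proof}

\section{Application to Rank-Based Losses}\label{sec:app}

Consider a linear model with data matrix $A$, whose rows are $a_1,\dots,a_n$, and with residual vector $r=c-Au$. Several losses weight the residuals according to their ranks:
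\[
\sum_k\sigma_k\,r_{[k]},\qquad\sum_k\sigma_k\,(r_{[k]})_+,\qquad\sum_k\sigma_k\,|r|_{[k]} .
\]
The weights are non-increasing, and also non-negative in the last two cases. The first loss includes Jaeckel's dispersion \cite{jaeckel}, hence Wilcoxon regression. The other two include the conditional value at risk, and every other spectral risk, of the hinge loss and of the absolute loss.

Each loss is the support function of a set $Q$. In the first case, $Q$ is a permutahedron. In the second, it is the set $P$ without equality, intersected with $\bR^n_+$. In the third, it is $\{x:|x|\in P\}$, again without equality. For $\lambda,\nu>0$, consider the smoothed and regularized problem
\begin{equation}\label{eq:primal}
\min_u\ \frac\lambda2\|u\|^2+\max_{x\in Q}\Big\{\ps{x,c-Au}-\frac\nu2\|x\|^2\Big\}.
\end{equation}
Its dual is the minimization over $Q$ of
\[
F(x)=\frac1{2\lambda}\|A^\top x\|^2-\ps{c,x}+\frac\nu2\|x\|^2 .
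\]
A \emph{row operation} means an inner product with a row of $A$, or the addition of a multiple of a row to a vector.

\begin{corollary}
Let $A\neq0$, let $u^*$ solve \eqref{eq:primal}, and let $x^0\in Q$. For $0<\varepsilon<1$, Algorithm~\ref{algo:acc} applied to the dual yields $u$ with $\frac\lambda2\bE\|u-u^*\|^2\le\varepsilon(F(x^0)-F^*)$. The expected number of row operations is
\[
\tilde O\Big(n\Big(1+\frac{\max_i\|a_i\|}{\sqrt{\lambda\nu}}\Big)\log\frac2\varepsilon\Big).
\]
\end{corollary}

\begin{proof}
Let $f$ consist of the first two terms of $F$. Assumption~\ref{hyp:main} holds with $\beta=\max_i\|a_i\|^2/\lambda$ and $w=4D+1$, and we may take $\mu=\nu$. Maintain $u=A^\top x/\lambda$, which takes $n$ row operations initially. Evaluating $\partial_if(x)=\ps{a_i,u}-c_i$ and changing $x_i$ then take one row operation each. Finally, $u^*=A^\top x^*/\lambda$, and optimality of $x^*$ gives
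\[
\frac\lambda2\|u-u^*\|^2=f(x)-f(x^*)-\ps{\nabla f(x^*),x-x^*}\le F(x)-F^* .
\]
Theorem~\ref{the:acc} completes the proof.
\end{proof}

Up to logarithms, this is the count of accelerated dual coordinate methods for a loss that is a sum over the observations \cite{apcg}. The bound for accelerated full gradients has $\|A\|$ in place of $\max_i\|a_i\|$, and $\|A\|$ can be $\sqrt n$ times larger. Stochastic methods for spectral risks \cite{mehta} apply to general nonlinear losses, which the corollary does not.

\section{Conclusion}

Separability is not needed for coordinate descent to keep its complexity up to logarithmic factors. It is enough that feasible displacements can be routed through few hubs. This holds for majorization constraints and for networks of bounded treewidth, whatever their weights, costs and capacities.

Whether the same number of partial derivatives suffices for every polymatroid, or for every network cost, is not settled here. Example~\ref{ex:dense} suggests that such a method would have to use the derivatives it has already observed when choosing the next coordinates.

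\end{document}
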